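\documentclass[10pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[left=3cm,right=3cm,top=2.5cm,bottom=2.5cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathcal C}
\newcommand{\des}{\mathrm{des}}
\newcommand{\rf}{\mathrm{ref}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Uad}{U_{\mathrm{ad}}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand*\di{\mathop{}\!\mathrm{d}}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{crllr}[thrm]{Corollary}
\newtheorem{rmrk}[thrm]{Remark}
\newtheorem{ass}{Assumption}
\newtheorem{prblm}{Problem}

\title[The Wasserstein distance between stripe patterns]{The Wasserstein distance between stripe patterns and the limits of parameter identification}
\author{Claude}
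\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Wasserstein cost that is used in mean-field optimal control to identify the angle and the scaling of a pattern. For two non-parallel periodic stripe patterns with arbitrary profiles we prove an exact identity, which expresses their quadratic Wasserstein distance through the distance of a product measure from the uniform density. For two families of equidistant lines this is a closed formula. We then consider spatially homogeneous controls, with exact stripe patterns as states and with the cost averaged over their phase. No control comes closer to the target than the uniform density does. For lines, this lower bound is attained precisely on explicit curves, one of which passes through the true control. For non-uniform, absolutely continuous profiles, every local minimiser has the largest admissible scaling. If the spacing is wrong by an irrational factor, the cost tends to its supremum over all angles at the true angle. Under an instability assumption on the force, and for controls whose stripes fit on the torus, the mean-field model produces stripe patterns from suitable nearly uniform data at a horizon proportional to the scaling.
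\end{abstract}

\maketitle

\section{Introduction}

Systems of many interacting agents can organise into regular structures on scales far larger than the range of their interactions. If the forces are anisotropic, these structures are often stripes. An example is the model of K\"ucken and Champod \cite{KC} for the ridges of fingerprints, whose line patterns have been analysed and simulated in \cite{BDKMS,CDKS,DGHKS}.

To reproduce an observed pattern one has to solve an inverse problem, and mean-field optimal control offers a framework for this \cite{BPTT,SDL}. Burger, Kreusser and Totzeck \cite{BKT} consider the equation
\begin{equation}\label{eq:state}
\partial_t\rho+\nabla\cdot\big[\rho\,(\bar F(\cdot,u)*\rho)\big]=0\qquad\text{on }\T^2=\R^2/\Z^2,
\end{equation}
where the control $u=(\theta,\eta)$ rotates and rescales the force. They minimise the squared Wasserstein distance between the state at a large time and a desired pattern, plus a small penalty on $u$. They derive optimality conditions, give a convergence rate for particle approximations under large penalty weights, and recover homogeneous parameters numerically from a target grown out of an independent initial sample. The natural improvement of these results would be a theorem that the Wasserstein cost singles out the true parameters.

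For localised signals there is good reason to expect such a theorem, since $W_2^2$ is convex under translations and dilations \cite{EFY,EY}. Convexity under rotations is known to fail \cite{Wang}; see also \cite{PSW} on Wasserstein alignment. These works do not describe the cost between periodic patterns, where mass moves only about one wavelength however large the rotation is. Explicit formulas are available for the distance to the uniform measure on the circle \cite{Graham} and for planar problems in which one measure lies on a single line \cite{Auricchio}. We are not aware of one for two crossing families of stripes.

Our main result is such a formula. If two periodic stripe patterns $\rho_1,\rho_2$ with arbitrary profiles cross at an angle $\vartheta\in(0,\pi)$, then
\begin{equation}\label{eq:main}
\cos^2\vartheta\;W_2^2(\rho_1,\rho_2)+\sin^2\vartheta\;W_2^2(\rho_1^*\rho_2^*,1)=W_2^2(\rho_1,1)+W_2^2(\rho_2,1).
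\end{equation}
Here $1$ is the uniform density, and $\rho_i^*$ is the conjugate of $\rho_i$ in the sense of von Renesse and Sturm \cite{RS,Sturm}, obtained by inverting the distribution function of the profile. For two families of equidistant lines, for instance two crossing closed geodesics of a flat torus, \eqref{eq:main} gives the distance in closed form. The proof transforms one Monge--Amp\`ere equation into another. It was suggested by the classical description of such an equation by a pair of two-forms \cite{LRC}, whose roles we exchange.

We then examine the identification problem in its cleanest setting: the controls are homogeneous, the states are exact stripe patterns, and the cost is averaged over the phase, which the control does not determine. In this setting the hoped-for theorem is false.
\begin{itemize}
\item The cost is never smaller than that of the uniform density. For lines, equality holds exactly when $\eta\cos(\theta-\theta_\des)$ is a non-zero integer multiple of $\eta_\des$. A penalty then causes, in general, a bias which persists as its weights tend to zero at a fixed ratio.
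\item For non-uniform, absolutely continuous profiles, shearing the pattern away from the target strictly lowers the cost. Every local minimiser therefore has the largest admissible $\eta$, whatever the target is.
\item For non-uniform profiles and an irrational ratio of the spacings, the cost strictly increases to its supremum over all angles as the true angle is approached.
\end{itemize}
The lower bound and the monotonicity under shear are elementary. We use \eqref{eq:main} to classify the local minimisers for lines and to prove the last statement. We make no claim about patterns with defects or about the particle simulations in \cite{BKT}.

In Section~\ref{sec:problem} we describe the model, derive stripe patterns from \eqref{eq:state} and state the identification problem. The identity is proved in Section~\ref{sec:identity}, and the bounds and the minimisers are treated in Section~\ref{sec:bounds}. Section~\ref{sec:examples} evaluates the results for the parameter values of \cite{BKT}, and Section~\ref{sec:conclusion} concludes.

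\section{Description of the problem}\label{sec:problem}

In this section we fix the forces and the notation for stripe patterns. We then connect these patterns with the state equation and formulate the problem.

\subsection{Interaction forces}
Let $0<\eta_{\min}<\eta_{\max}$ and $\Uad=\R\times[\eta_{\min},\eta_{\max}]$. For a homogeneous control $u=(\theta,\eta)\in\Uad$ the force of \cite{BKT} can be written as
\[
F(d,u)=R_\theta F_0(\eta R_\theta^Td),\qquad F_0(d)=\begin{pmatrix}(f_R+f_A)(|d|)\,d_1\\ (f_R+\chi f_A)(|d|)\,d_2\end{pmatrix}.
\]
Here $R_\theta$ is the rotation by $\theta$, the coefficients $f_R,f_A$ describe repulsion and attraction, and $\chi\in[0,1]$. We write $\bar F$ for the periodic extension. For $u=(0,1)$, a perturbation $e^{2\pi i\xi\cdot x}$ of the uniform density grows at the real rate $\gamma(\xi)=-2\pi i\,\xi\cdot\hat F_0(\xi)$. The following assumption is needed only in Proposition~\ref{prop:dynamics} and Corollary~\ref{cor:dynamics}.

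\begin{ass}\label{ass:force}
The force $F_0$ has a Lipschitz continuous derivative and is supported in $\{|d|<\eta_{\min}/2\}$. The maximum $\gamma_0$ of $\gamma$ is positive and is attained only at two points $\pm(k_0,0)$, $k_0>0$.
\end{ass}

For an example take $\chi=0$, $f_A=-e^{-r^2}$ and $f_R=2e^{-r^2/\delta^2}$. As $\delta\to0$, $\gamma$ converges in $C^2$ to $2\pi^3\xi_1^2e^{-\pi^2|\xi|^2}$, which has two non-degenerate maxima. These persist for small $\delta$ and under a distant smooth radial cut-off, and they stay on the axis by symmetry. A dilation then makes the support small.

\subsection{Stripe patterns}
Let $\rho,\rho'$ be non-negative measures on $\R^2$ with mean density one and a common period lattice $\Lambda$. We regard them as probability measures on $\R^2/\Lambda$ and set
\[
W_2^2(\rho,\rho')=\min\big\{\E|Z|^2\colon x\sim\rho,\ x+Z\sim\rho'\big\},
\]
where $(x,Z)$ is a random pair in $\R^2/\Lambda\times\R^2$. Passing to a sublattice does not change the value, because a pair can be projected, or lifted by choosing a preimage of $x$ uniformly at random. For $\Z^2$-periodic patterns we thus recover the distance used in \cite{BKT}. We write $\av{\cdot}$ for the mean over $\R^2/\Lambda$ and use the following criterion \cite{Cordero,McCann}.
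\begin{itemize}
\item[(O)] If $\rho$ is absolutely continuous, a pair is optimal if and only if $Z=\nabla\varphi(x)$ for a periodic Lipschitz function $\varphi$ such that $|x|^2/2+\varphi$ is convex.
\end{itemize}

A \emph{profile} is a probability measure $\sigma$ on $\R/\Z$, extended periodically to $\R$. The \emph{stripe pattern} with wave vector $k\neq0$ is the measure $\rho=\sigma(k\cdot x)$. It has mean density one and spacing $\ell=1/|k|$. For $\sigma=\delta_0$ we call it a \emph{line pattern}.

Up to null sets there is exactly one non-decreasing $A\colon\R\to\R$ which pushes Lebesgue measure forward to $\sigma$ and for which $A-\id$ is $1$-periodic with mean zero. It is a quantile function of $\sigma$ with a suitably shifted argument. The \emph{conjugate profile} is the distributional derivative $\sigma^*=A'$, and we set $\rho^*=\sigma^*(k\cdot x)$. Both $\sigma$ and $\sigma^*$ are uniform exactly when $A=\id$. By (O) and Parseval's identity,
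\begin{equation}\label{eq:e}
e:=W_2^2(\rho,1)=\ell^2\int_0^1(A(t)-t)^2\di t=\ell^2\sum_{j\neq0}\frac{|\widehat{\sigma^*}(j)|^2}{4\pi^2j^2}.
\end{equation}
For lines we have $A(t)=\lfloor t+1/2\rfloor$, $\sigma^*=\delta_{1/2}$ and $e=\ell^2/12$.

\subsection{State model}
Line patterns on $\T^2$ are stationary for \eqref{eq:state}, since $F$ is odd and such a pattern is symmetric about each of its points. Their stability is studied in \cite{CDKS}. We now show that stripes of positive width arise from nearly uniform data. Let
\begin{equation}\label{eq:k}
k(u)=k_0\,\eta\,(\cos\theta,\sin\theta).
\end{equation}
We call $u\in\Uad$ a \emph{lattice control} if $\theta\in[0,\pi)$ and $k(u)\in\Z^2$, and we denote the finite set of these wave vectors by $K$. For phases $\alpha_k\in\R/\Z$ and $\varepsilon>0$ let
\begin{equation}\label{eq:initial}
\rho^{\mathrm{in}}=(\id+\varepsilon w^{\mathrm{in}})_\#1,\qquad w^{\mathrm{in}}(x)=-\sum_{k\in K}\frac{k}{|k|^2}\sin\big(2\pi(k\cdot x-\alpha_k)\big).
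\end{equation}
This datum does not depend on the control. Since $\eta$ rescales time as well as space, we observe the solution at a time proportional to $\eta$. The proof below is the usual argument that the fastest mode dominates; compare \cite{GH}.

\begin{prpstn}\label{prop:dynamics}
Let Assumption~\ref{ass:force} hold, fix $\tau\in\R$ and set $T_\varepsilon=(\tau-\log\varepsilon)/\gamma_0$. There is a non-uniform, absolutely continuous profile $\sigma$, depending only on $F_0$ and $\tau$, with the following property. For every lattice control $u$, with $k=k(u)$, the solution of \eqref{eq:state}, \eqref{eq:initial} at time $\eta T_\varepsilon$ converges in $W_2$ to $\sigma(k\cdot x-\alpha_k)$ as $\varepsilon\to0$.
\end{prpstn}

\begin{proof}
We have $\rho_t=(\id+w_t)_\#1$, where
\[
\partial_tw(x)=\int_{\T^2}\bar F\big(x-y+w(x)-w(y),u\big)\di y .
\]
This is an ordinary differential equation in $C(\T^2;\R^2)$, and we denote its flow by $\Phi_t$. The right-hand side vanishes at $0$, and both it and its derivative are globally Lipschitz.

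The derivative at $0$ is the compact operator $Lw=-D\bar F*w$. It acts on the Fourier mode $j$ by the matrix $-2\pi i\hat F(j)j^T$, which has rank at most one and trace $\eta^{-1}\gamma(R_\theta^Tj/\eta)$. Hence the top of the spectrum is the isolated semisimple eigenvalue $g=\gamma_0/\eta$, carried by the modes $\pm k$. By reflection symmetry $\hat F(k)$ is parallel to $k$. So the summand $v$ of $w^{\mathrm{in}}$ with index $k$ is an eigenvector, and
\[
\|e^{tL}\|\le Ce^{gt},\qquad e^{-gt}e^{tL}w^{\mathrm{in}}\to v\quad\text{as }t\to\infty .
\]
Duhamel's formula and a continuity argument give $\|\Phi_tw\|\le Ce^{gt}\|w\|$ while $e^{gt}\|w\|$ is small. The global Lipschitz bound extends this to $e^{gt}\|w\|\le R$ for any fixed $R$. In this range, for $w$ and $w'$, Duhamel's formula and Gronwall's inequality yield
\begin{equation}\label{eq:duhamel}
\|\Phi_tw-e^{tL}w\|\le C_Re^{2gt}\|w\|^2,\qquad\|\Phi_tw-\Phi_tw'\|\le C_Re^{gt}\|w-w'\|.
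\end{equation}
Let $t_\varepsilon=\eta T_\varepsilon$, so that $\varepsilon e^{gt_\varepsilon}=e^\tau$, and fix $r>0$. We use the first estimate up to time $t_\varepsilon-r$ and the second one afterwards. This gives
\[
\limsup_{\varepsilon\to0}\big\|\Phi_{t_\varepsilon}(\varepsilon w^{\mathrm{in}})-\Phi_r(e^{\tau-gr}v)\big\|\le Ce^{-gr}.
\]
Thus both terms converge, as $\varepsilon\to0$ and $r\to\infty$ respectively, to the same limit $\bar w_\tau$.

By translation and reflection symmetry, the fields $|k|^{-2}k\,\psi(k\cdot x-\alpha_k)$ with $1$-periodic $\psi$ form an invariant subspace. The mean of $\psi$ is conserved because $F$ is odd. The substitution $x=R_\theta x'/\eta$, $t=\eta t'$ removes $u$ from the equation for $\psi$. Hence $\bar w_\tau$ is such a field, with a mean-zero $\psi$ that depends only on $F_0$ and $\tau$. This proves the convergence with $\sigma=(\id+\psi)_\#1$.

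Along $\Phi_t(e^{\tau-gr}v)$, $0\le t\le r$, the velocity $\bar F*\rho_t$ has Lipschitz constant at most $C\|w_t\|\le Ce^{g(t-r)}$, because $D\bar F*1=0$. The time integral of this bound is bounded in $r$. So $\id+\psi$ is bi-Lipschitz, $\sigma$ is absolutely continuous and $A=\id+\psi$. Finally, \eqref{eq:duhamel} gives $\bar w_{\tau'}=e^{\tau'}v+O(e^{2\tau'})\neq0$ for very negative $\tau'$. Hence $\bar w_\tau=\Phi_{(\tau-\tau')/g}\bar w_{\tau'}\neq0$, and $\sigma$ is not uniform.
\end{proof}

\subsection{Identification problem}
From now on $\sigma$ is any non-uniform profile, and $k(u)$ is given by \eqref{eq:k} with some $k_0>0$. The target is $\rho_\des=\sigma(k_\des\cdot x)$, where $k_\des=k(u_\des)$ and $u_\des=(\theta_\des,\eta_\des)\in\Uad$. The phase of a pattern is inherited from the initial datum and is not controlled. We therefore consider
\[
\C(u)=\int_0^1W_2^2\big(\sigma(k(u)\cdot x-\alpha),\rho_\des\big)\di\alpha .
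\]
We exclude the controls for which $k(u)$ is an irrational multiple of $k_\des$, since the two patterns then have no common period lattice.

\begin{prblm}\label{prob}
Find the local and global minimisers of $\C$ on $\Uad$.
\end{prblm}

\begin{rmrk}
If $k(u)$ is not parallel to $k_\des$, a translation along the stripes of the target shows that the integrand does not depend on $\alpha$. The average matters only for $\theta\in\theta_\des+\pi\Z$. There a favourable phase can give a smaller value, such as $0$ for $u=u_\des$ and $\alpha=0$.
\end{rmrk}

\section{The Wasserstein distance between two stripe patterns}\label{sec:identity}

The aim of this section is to prove \eqref{eq:main}. Let $\rho_i=\sigma_i(k_i\cdot x)$, $i=1,2$, where $k_1,k_2$ enclose an angle $\vartheta\in(0,\pi)$, and let $\ell_i$, $A_i$, $e_i$ be as above. The patterns have the period lattice
\[
\Lambda=\{x\in\R^2\colon k_1\cdot x\in\Z,\ k_2\cdot x\in\Z\}.
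\]
In the coordinates $(k_1\cdot x,k_2\cdot x)$ on $\R^2/\Lambda$, the measures $\rho_1$, $\rho_2$ and $\rho_1^*\rho_2^*$ are $\sigma_1\otimes1$, $1\otimes\sigma_2$ and $\sigma_1^*\otimes\sigma_2^*$.

Set $c=\cos\vartheta$, $s=\sin\vartheta$ and $n_i=\ell_ik_i$. We rotate $n_1,n_2$ by the same right angle to obtain unit tangents $t_1,t_2$ with
\[
n_1\cdot n_2=t_1\cdot t_2=c,\qquad n_2\cdot t_1=s,\qquad n_1\cdot t_2=-s.
\]
We write $z=z_1t_1+z_2t_2$ and $\partial_i=\partial/\partial z_i$. The functions $a_i(z)=\ell_i(A_i-\id)(k_i\cdot z)$ satisfy
\[
\partial_1a_1=\partial_2a_2=0,\qquad\av{a_i}=0,\qquad\av{a_i^2}=e_i.
\]

\subsection{Construction of the optimal map}
In this subsection we assume that $c\neq0$ and that $A_1,A_2$ are smooth with positive derivatives. We abbreviate $A_i'(k_i\cdot z)$ by $A_i'$.

For every smooth $f>0$ with mean one on a flat torus there is a smooth periodic $\phi$, unique up to a constant, with $I+D^2\phi>0$ and $\det(I+D^2\phi)=f$; see \cite{Li,CL}. We take $f=A_1'A_2'=\rho_1^*\rho_2^*$. Subscripts of $\phi$ denote the derivatives $\partial_i$, so the equation reads
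\begin{equation}\label{eq:MA}
(1+\phi_{11})(1+\phi_{22})-(c+\phi_{12})^2=s^2A_1'A_2'.
\end{equation}
Since $sA_1'=s-\partial_2a_1$ and $sA_2'=s+\partial_1a_2$, it is equivalent to
\begin{equation}\label{eq:MA2}
B:=\phi_{11}+\phi_{22}-2c\phi_{12}+\phi_{11}\phi_{22}-\phi_{12}^2=s\,\partial_1a_2-s\,\partial_2a_1-\partial_2a_1\,\partial_1a_2 .
\end{equation}
The product structure of $f$ forces a sign on the mixed derivative.

\begin{lmm}\label{lem:sign}
The function $m=1+\phi_{12}/c$ is strictly positive.
\end{lmm}

\begin{proof}
Let $\Psi=|z|^2/2+\phi$, so that $\Psi_{12}=cm$, and let $(\Psi^{ij})$ be the inverse of $(\Psi_{ij})$. By \eqref{eq:MA}, $\log\det(\Psi_{ij})$ is the sum of a function of $z_1$ and a function of $z_2$. Applying $\partial_1\partial_2$ gives, with summation over repeated indices,
\[
\Psi^{ij}\Psi_{12ij}=\Psi^{ip}\Psi^{jq}\Psi_{ij1}\Psi_{pq2}.
\]
Each term on the right contains a first derivative of $\Psi_{12}$, except the term with $i=j=1$ and $p=q=2$. That term contains $\Psi^{12}=-\Psi_{12}/\det(\Psi_{ij})$. Hence $m$ solves a homogeneous linear elliptic equation with smooth coefficients. Since $\av m=1$, the strong maximum principle shows that $m\ge0$ implies $m>0$. This implication needs no sign condition on the coefficient of order zero. Therefore $\min m\neq0$.

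Now replace $A_i$ by $(1-r)\id+rA_i$ for $r\in[0,1]$. The linearisation $\nabla\cdot(\operatorname{cof}(I+D^2\phi)\nabla\,\cdot\,)$ is an isomorphism between the mean-zero subspaces of $C^{2,1/2}$ and $C^{0,1/2}$. By the implicit function theorem and uniqueness, $\min m$ is continuous in $r$. It equals $1$ at $r=0$ and never vanishes, so it is positive at $r=1$.
\end{proof}

Thus $m$ is a probability density. We send it to the two patterns by the maps
\[
X(z)=z+\frac{a_1n_2+\phi_2t_1}{c},\qquad Y(z)=z+\frac{a_2n_1+\phi_1t_2}{c}.
\]

\begin{lmm}\label{lem:map}
The maps $X,Y$ are diffeomorphisms with $X_\#m=\rho_1$ and $Y_\#m=\rho_2$. The map $Y\circ X^{-1}$ is optimal, so that $W_2^2(\rho_1,\rho_2)=\av{|Y-X|^2m}$.
\end{lmm}

\begin{proof}
We have $k_1\cdot X=A_1(k_1\cdot z)$ and $\partial_1X=mt_1$. In the frame $(n_1,t_1)$ the matrix $DX$ is therefore triangular, with determinant $A_1'm>0$. As $X-\id$ is periodic, $X$ is a proper local diffeomorphism of $\R^2$ and hence a global one. Since $\rho_1(X)=1/A_1'$, we obtain $X_\#m=\rho_1$. The same argument applies to $Y$.

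Let $V=c(Y-X)=a_2n_1-a_1n_2+\phi_1t_2-\phi_2t_1$. Then
\[
V\cdot t_1=-sa_1+c\phi_1-\phi_2,\qquad V\cdot t_2=-sa_2+\phi_1-c\phi_2,\qquad V\cdot n_2=ca_2-a_1-s\phi_2 .
\]
It follows that $V\cdot\di X=\omega-\frac1{2c}\di(a_1^2+2sa_1\phi_2+\phi_2^2)$, where
\[
\omega=(V\cdot t_1)\di z_1+(V\cdot t_2)\di z_2+a_2\di a_1+\phi_1\di\phi_2 .
\]
By \eqref{eq:MA2},
\[
\di\omega=\big(B-s\,\partial_1a_2+s\,\partial_2a_1+\partial_2a_1\,\partial_1a_2\big)\di z_1\wedge\di z_2=0.
\]
Both coefficients of $\omega$ have mean zero, because $\av{V\cdot t_i}=0$ and, after integration by parts, $\av{a_2\partial_2a_1}=\av{\phi_1\phi_{12}}=\av{\phi_1\phi_{22}}=0$. So $\omega$ is exact on the torus, and $(Y-X)\cdot\di X=\di(\varphi\circ X)$ for a smooth periodic $\varphi$.

This means $Y\circ X^{-1}=\id+\nabla\varphi$. The symmetric matrix $I+D^2\varphi$ is invertible everywhere and is positive definite at a minimum point of $\varphi$. It is therefore positive definite everywhere, and (O) applies.
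\end{proof}

\subsection{The identity}
It remains to compute the cost of this map and to remove the additional assumptions.

\begin{thrm}\label{thm:identity}
For all profiles $\sigma_1,\sigma_2$ and all linearly independent $k_1,k_2$,
\[
c^2\,W_2^2(\rho_1,\rho_2)+s^2\,W_2^2(\rho_1^*\rho_2^*,1)=e_1+e_2 .
\]
\end{thrm}

\begin{proof}
We first work under the assumptions of the previous subsection. Set
\[
S=\phi_1^2+\phi_2^2-2c\phi_1\phi_2=s^2|\nabla\phi|^2,\qquad\mu=\av{\phi_1\phi_2\phi_{12}}.
\]
Integration by parts gives $\av{\phi_1^2\phi_{22}}=\av{\phi_2^2\phi_{11}}=-2\mu$. It also shows that $\phi_i^2\phi_{ii}$, $\phi_i^2\phi_{12}$ and $\phi_1\phi_2\phi_{ii}$ have mean zero for $i=1,2$. Hence
\begin{equation}\label{eq:cubic}
\av{S\phi_{11}}=\av{S\phi_{22}}=-2\mu,\qquad\av{S\phi_{12}}=-2c\mu .
\end{equation}
The form $S\di\phi_1\wedge\di\phi_2$ is the pull-back of an exact form on $\R^2$ by the periodic map $(\phi_1,\phi_2)$, so its integral vanishes. Together with \eqref{eq:cubic} this gives $\av{SB}=-4s^2\mu$. The map $\id+\nabla\phi$ sends $A_1'A_2'=1+B/s^2$ optimally to $1$, and thus
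\begin{equation}\label{eq:half1}
s^2W_2^2(\rho_1^*\rho_2^*,1)=\av{S(1+B/s^2)}=\av S-4\mu .
\end{equation}

By Lemma~\ref{lem:map} we have $c^2W_2^2(\rho_1,\rho_2)=\av{|V|^2m}$, where
\[
|V|^2=a_1^2+a_2^2+S+2\big(sa_1\phi_2-sa_2\phi_1-ca_1a_2\big).
\]
Since $\partial_ia_i=0$, the functions $a_i^2\phi_{12}$, $a_1\phi_2\phi_{12}$ and $a_2\phi_1\phi_{12}$ have mean zero, and so does $a_1a_2$. Therefore $\av{a_i^2m}=e_i$, and \eqref{eq:cubic} gives $\av{Sm}=\av S-2\mu$. For the last term we integrate by parts and use \eqref{eq:MA2}:
\[
\av{(sa_1\phi_2-sa_2\phi_1-ca_1a_2)m}=\av{sa_1\phi_2-sa_2\phi_1-a_1a_2\phi_{12}}=\av{\phi B}.
\]
From $\phi_{11}\phi_{22}-\phi_{12}^2=\partial_1(\phi_1\phi_{22})-\partial_2(\phi_1\phi_{12})$ we find $\av{\phi B}=-\av S+3\mu$. Altogether,
\[
c^2W_2^2(\rho_1,\rho_2)=e_1+e_2-\av S+4\mu .
\]
Adding \eqref{eq:half1} proves the identity in the smooth case.

For general profiles we replace $A_i$ by $(1-\delta)A_i*\zeta_\delta+\delta\,\id$ with an even mollifier $\zeta_\delta$. As $\delta\to0$ these maps converge to $A_i$ almost everywhere and locally boundedly. The profiles and their conjugates then converge weakly, so all terms of the identity converge. The case $c=0$ follows by continuity in $\vartheta$, since in the coordinates $(k_1\cdot x,k_2\cdot x)$ only the flat metric depends on $\vartheta$.
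\end{proof}

\subsection{Line patterns}
For two line patterns, $\Lambda$ is the set of crossing points. Let $G(\Lambda)=\av{\operatorname{dist}^2(\cdot,\Lambda)}$ be the second moment of its Voronoi cell, a classical quantity in lattice quantisation \cite{CS}. Comparison with a disc shows
\begin{equation}\label{eq:disc}
G(\Lambda)\ge\frac{|\R^2/\Lambda|}{2\pi}=\frac{\ell_1\ell_2}{2\pi s}.
\end{equation}
After a rotation, every planar lattice has a basis $(b,0)$, $(\beta b,h)$ with $b,h>0$, $0\le\beta\le1$ and $\beta(1-\beta)b^2\le h^2$. It suffices to take a shortest non-zero vector first.

\begin{crllr}\label{cor:lines}
For two line patterns crossing at an angle $\vartheta\neq\pi/2$, and any such basis of $\Lambda$,
\begin{equation}\label{eq:lines}
W_2^2(\rho_1,\rho_2)=\frac{\ell_1^2+\ell_2^2}{12\cos^2\vartheta}-G(\Lambda)\tan^2\vartheta,\qquad 12\,G(\Lambda)=b^2+h^2-\frac{\beta^2(1-\beta)^2b^4}{h^2}.
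\end{equation}
\end{crllr}

\begin{proof}
On $\R^2/\Lambda$ the measure $\rho_1^*\rho_2^*$ is a single Dirac mass, so its squared distance from $1$ is $G(\Lambda)$. Theorem~\ref{thm:identity} gives the first formula.

For the second, note that the strip $0\le x_2\le h$ is tiled by non-obtuse lattice triangles. In this strip the squared distance to $\Lambda$ is therefore $\min\{d_0^2+x_2^2,\,d_1^2+(h-x_2)^2\}$, where $d_j=\operatorname{dist}(x_1-j\beta b,b\Z)$. The function $D=d_1^2-d_0^2$ is a triangular wave between the values $\pm\beta(1-\beta)b^2$, so $|D|\le h^2$. The mean over $x_2$ is $(d_0^2+d_1^2)/2+h^2/12-D^2/(4h^2)$, and averaging over $x_1$ gives the claim.
\end{proof}

\section{Sharp bounds and minimisers of the cost}\label{sec:bounds}

We begin with two bounds for non-parallel patterns. The following two subsections show that neither can be improved.

\begin{lmm}\label{lem:bounds}
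In the setting of Theorem~\ref{thm:identity}, $\max\{e_1,e_2\}\le W_2^2(\rho_1,\rho_2)\le e_1+e_2$.
\end{lmm}

\begin{proof}
If $x\sim\rho_1$ and $x+Z\sim\rho_2$, then modulo one $k_2\cdot x$ is uniform and $k_2\cdot(x+Z)$ has law $\sigma_2$. Hence $\E(n_2\cdot Z)^2\ge e_2$, and the bound by $e_1$ follows by symmetry. For the upper bound, couple $z+a_1n_1$ with $z+a_2n_2$ for uniform $z$ and use $\av{a_1a_2}=0$.
\end{proof}

\subsection{Dependence on the angle}
We fix the profiles and the spacings and write $W(\vartheta)=W_2^2(\rho_1,\rho_2)$. One might expect $W$ to be smallest when the patterns are aligned. For almost every ratio of the spacings the opposite is true.

\begin{thrm}\label{thm:angle}
Let $\sigma_1,\sigma_2$ be non-uniform and let $\ell_1/\ell_2$ be irrational. Then
\[
\lim_{\vartheta\downarrow0}W(\vartheta)=e_1+e_2=\sup_{0<\vartheta<\pi}W(\vartheta),
\]
and $W$ is strictly decreasing on some interval $(0,\vartheta_0)$. For line patterns,
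\begin{equation}\label{eq:kink}
W(\vartheta)\le e_1+e_2-\frac{\ell_1\ell_2}{2\pi}\,\vartheta+O(\vartheta^2).
\end{equation}
\end{thrm}

\begin{proof}
We use the coordinates $y=(n_1\cdot x,n_2\cdot x)$ on the torus $\R/\ell_1\Z\times\R/\ell_2\Z$, on which $\rho_1^*\rho_2^*$ does not depend on $\vartheta$. Then
\[
M(c):=s^2W_2^2(\rho_1^*\rho_2^*,1)=\min\E\big[P^2+Q^2-2cPQ\big],
\]
where $y$ is uniform and $y+(P,Q)\sim\rho_1^*\rho_2^*$. So $M$ is concave, and Theorem~\ref{thm:identity} reads
\begin{equation}\label{eq:WM}
W=\frac{e_1+e_2-M(c)}{c^2}.
\end{equation}
The line $\R(1,1)$ is dense in this torus. For each $\delta>0$ there is thus an $R$ such that every point has a representative $(P,Q)$ with $|P-Q|\le\delta$ and $|P|,|Q|\le R$. This gives $M(c)\le\delta^2+2(1-c)R^2$, so $M(c)\to0$ as $c\to1$. The first claim follows from \eqref{eq:WM} and Lemma~\ref{lem:bounds}. The estimate \eqref{eq:kink} follows from \eqref{eq:disc} and \eqref{eq:lines}.

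By concavity, $M(c)/(1-c)$ and the one-sided derivatives of $-M$ have a common limit $2M_1\in[0,\infty]$ as $c\to1$. By \eqref{eq:WM}, the one-sided derivatives of $W$ with respect to $c$ tend to $2(M_1-e_1-e_2)$. It remains to show that $M_1>e_1+e_2$, and we may assume $M_1<\infty$. The optimal pairs satisfy
\[
\E\Big[\frac{(P+Q)^2}{2(1+c)}+\frac{(P-Q)^2}{2(1-c)}\Big]=\frac{M(c)}{1-c^2}\to M_1 .
\]
Along a subsequence they converge in law to an admissible pair with $Q=P$ and $\E P^2\le M_1$.

For this pair let $p_\pm(t,y)=\mathbb P(\pm P>t\mid y)$. With $\mathbf 1=(1,1)$ we define the flux
\[
J=J_+-J_-,\qquad J_\pm(y)=\int_0^\infty p_\pm(t,y\mp t\mathbf 1)\di t .
\]
Every measurable $p$ with values in $[0,1]$ satisfies $(\int_0^\infty p\di t)^2\le2\int_0^\infty tp\di t$. Hence $\av{J^2}\le\av{J_+^2}+\av{J_-^2}\le\E P^2$. For smooth $f$, the fundamental theorem of calculus gives $\E f(y+P\mathbf 1)-\av f=\av{J\,\mathbf 1\cdot\nabla_yf}$. Taking characters for $f$ and using Parseval's identity, we obtain
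\[
M_1\ge\av{J^2}\ge\sum_{(j,j')\neq(0,0)}\frac{|\widehat{\sigma_1^*}(j)|^2\,|\widehat{\sigma_2^*}(j')|^2}{4\pi^2(j/\ell_1+j'/\ell_2)^2}.
\]
By \eqref{eq:e} the terms with $jj'=0$ add up to $e_1+e_2$. At least one further term is positive, because neither conjugate profile is uniform.
\end{proof}

\begin{rmrk}
The convergence proof in \cite[Section~4.4]{BKT} lets large penalty weights dominate the Wasserstein term. For line patterns no weight is large enough to give uniqueness. Fix $\eta$ with $\eta/\eta_\des$ irrational. For every $\lambda_1>0$ the function $\C(\theta,\eta)+\lambda_1(\theta-\theta_\des)^2$ extends continuously to $\theta\in\R$, is coercive and is symmetric about $\theta_\des$. By \eqref{eq:kink} it has a strict local maximum at $\theta_\des$. It therefore has at least two minimisers, although the penalty is centred at the true angle.
\end{rmrk}

\subsection{Minimisers}
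We return to Problem~\ref{prob} and use the coordinates
\[
\kappa=\frac{\eta}{\eta_\des}\cos(\theta-\theta_\des),\qquad\nu=\frac{\eta}{\eta_\des}\,|\sin(\theta-\theta_\des)|.
\]
Increasing $\nu$ at fixed $\kappa$ shears the pattern away from the direction of the target. Let
\[
\mathcal V=\big\{u\in\Uad\colon\kappa\in\Z\setminus\{0\}\big\}.
\]
This is a union of curves, one of which passes through $u_\des$.

\begin{thrm}\label{thm:minimisers}
Let $\sigma$ be a non-uniform profile.
\begin{enumerate}
\item[(i)] We have $\C\ge W_2^2(1,\rho_\des)$, and $\C$ is non-increasing in $\nu$ for fixed $\kappa$.
\item[(ii)] If $\sigma$ is absolutely continuous, then $\C$ is strictly decreasing in $\nu$. Every local minimiser on $\Uad$ has $\eta=\eta_{\max}$.
\item[(iii)] If $\sigma=\delta_0$, then the bound in (i) equals $1/(12|k_\des|^2)$ and is attained exactly on $\mathcal V$. For $\kappa\notin\Z\setminus\{0\}$, $\C$ is strictly decreasing in $\nu$. Thus $\mathcal V$ is the set of global minimisers, and there is no other local minimiser with $\eta<\eta_{\max}$.
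\end{enumerate}
\end{thrm}

\begin{proof}
After a similarity we may assume $k_\des=(1,0)$ and $k(u)=(\kappa,\nu)$. We write $\C(\kappa,\nu)$ and allow all $\nu>0$, whether admissible or not. The statements on local minimisers follow from strict monotonicity, since $\nu$ can be increased within $\Uad$ whenever $\eta<\eta_{\max}$.

(i) For $\nu>0$, the two patterns and their lattice do not depend on $\nu$ in the coordinates $(x_1,\nu x_2)$. Hence
\[
\C(\kappa,\nu)=H(\nu^{-2}),\qquad H(t)=\min\E\big[P^2+tQ^2\big],
\]
where $(P,Q)$ is the displacement in these coordinates and the set of admissible pairs is fixed. So $H$ is concave and non-decreasing.

The value $\nu=0$ occurs only for rational $\kappa\neq0$. The cost between parallel patterns is the one-dimensional cost between their cross-sections. For $\nu>0$ we may transport each horizontal line optimally within itself. The phase on the line at height $x_2$ is $-\nu x_2$, so this coupling costs $\C(\kappa,0)$. Hence $\C(\kappa,\nu)\le\C(\kappa,0)$. The lower bound now follows from Lemma~\ref{lem:bounds}.

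By concavity, either $H$ is strictly increasing, or it is constant on a half-line $[t_0,\infty)$. In the first case $\C$ is strictly decreasing in $\nu$, including at $\nu=0$. In the second case $\C$ is constant for small $\nu>0$, and the optimal pairs for $t>t_0$ have $Q=0$. We have to exclude the second case.

(ii) Suppose that an optimal displacement is horizontal for some $\nu>0$. By (O), the optimal map from $\rho_\des$ to the other pattern is $\id+\nabla\varphi$. Then $\partial\varphi/\partial x_2=0$ almost everywhere on $\Sigma=\{x\colon\sigma(x_1)>0\}$. For each $h$, the Lipschitz function $\varphi(x_1,x_2+h)-\varphi(x_1,x_2)$ vanishes almost everywhere on $\Sigma$, and hence so does its gradient. The map therefore commutes $\rho_\des$-almost everywhere with vertical translations, and the image $\sigma(\kappa x_1+\nu x_2)$ is invariant under them. This forces $\sigma$ to be uniform, a contradiction.

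(iii) Let $\kappa$ be a non-zero integer. On each horizontal line, every interval $[j-\frac12,j+\frac12)$ contains $|\kappa|$ points of the pattern, each of mass $1/|\kappa|$. Moving them to $j$ produces $\rho_\des$ at mean cost $1/12$, so the lower bound is attained.

For all other $\kappa$ it suffices to exclude the second case above, since strict monotonicity also rules out equality in (i). If $\kappa=0$, the pattern consists of horizontal lines, and no horizontal displacement turns it into $\rho_\des$. If $\kappa\neq0$, then \eqref{eq:lines} becomes
\[
12\kappa^2\,\C(\kappa,\nu)=1+\kappa^2+\nu^2\big(1-12G(\Lambda)\big),\qquad\Lambda=\Big\{\Big(j,\frac{j'-\kappa j}{\nu}\Big)\colon j,j'\in\Z\Big\}.
\]
If $\kappa$ is irrational, the multiples of $\kappa$ are dense modulo one. The covering radius of $\nu\Lambda$ then tends to zero with $\nu$, and so does $\nu^2G(\Lambda)$. If $\C$ were constant for small $\nu$, we would have $G(\Lambda)=1/12$ there. This contradicts the bound $G(\Lambda)\ge1/(2\pi\nu)$ from \eqref{eq:disc}.

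If $\kappa=q/p$ in lowest terms with $p\ge2$, then $(p,0)$ is a primitive vector of $\Lambda$. For small $\nu$ we can take $b=p$ and $h=1/(p\nu)$ in \eqref{eq:lines}, which yields
\[
12\kappa^2\,\C(\kappa,\nu)=1+\kappa^2-p^{-2}-(p^2-1)\nu^2+O(\nu^4).
\]
Again $\C$ is not constant.
\end{proof}

Part (ii) carries over to solutions of the state equation.

\begin{crllr}\label{cor:dynamics}
Let Assumption~\ref{ass:force} hold and fix $\tau$. Let $u_j=(\theta_j,\eta_j)$, $j=0,\dots,j_0$, be lattice controls with $k(u_j)=(n,j)$. Let the target be the solution of \eqref{eq:state}, \eqref{eq:initial} with control $u_0$ at time $\eta_0T_\varepsilon$. Let $\rho^j$ be the solution with control $u_j$ at time $\eta_jT_\varepsilon$, started with a second set of phases. If all phases are independent and uniform and $\varepsilon$ is small, then the expected squared Wasserstein distance from $\rho^j$ to the target is strictly decreasing in $j$. In particular, the true control $u_0$ is the worst of these controls.
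\end{crllr}

\begin{proof}
By Proposition~\ref{prop:dynamics} and dominated convergence, the expectations tend to $\C(u_j)$ with $u_\des=u_0$. Here $\kappa=1$ and $\nu=j/n$, so Theorem~\ref{thm:minimisers}(ii) applies.
\end{proof}

Finally we add the penalty $\mathcal R(u)=\frac{\lambda_1}2(\theta-\theta_\rf)^2+\frac{\lambda_2}2(\eta-\eta_\rf)^2$ of \cite{BKT}, with $\lambda_1,\lambda_2>0$.

\begin{crllr}\label{cor:bias}
For line patterns, every minimiser $\bar u$ of $\frac12\C+\mathcal R$ satisfies $\mathcal R(\bar u)\le\min_{\mathcal V}\mathcal R$. If $\eta_\des<\eta_{\max}$ and $\theta_\rf\notin\theta_\des+\pi\Z$, then the distance from $\bar u$ to the true controls $(\theta_\des+\pi\Z)\times\{\eta_\des\}$ is at least a positive constant which depends on the weights only through $\lambda_1/\lambda_2$.
\end{crllr}

\begin{proof}
The inequality holds because $\C$ is minimal on $\mathcal V$, and it is unchanged if both weights are multiplied by the same factor. At a true control $(\theta,\eta_\des)$, the curve $\mathcal V$ extends to both sides and is tangent to the $\theta$-direction. The derivative of $\mathcal R$ along it is $\lambda_1(\theta-\theta_\rf)\neq0$. Hence the compact set $\{\mathcal R\le\min_{\mathcal V}\mathcal R\}$ contains no true control.
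\end{proof}

\section{Examples}\label{sec:examples}

We evaluate the results for line patterns, using the values $[\eta_{\min},\eta_{\max}]=[0.9,1.1]$, $\theta_\rf=\pi/2$ and $\eta_\rf=1$ from \cite[Section~6]{BKT}.

\subsection{Fixed scaling}
Suppose that $\eta=\eta_\des$, so that both patterns have the same spacing $\ell$. For $0<\vartheta<\pi/2$ we can take $b=\ell/s$, $h=\ell$ and $\beta=c$ in \eqref{eq:lines}. This gives
\[
W_2^2(\rho_1,\rho_2)=\frac{\ell^2}{6(1+\cos\vartheta)}.
\]
With the exact spacing, the cost thus decreases all the way to the true angle. This property is unstable. If $\eta=(1+\delta)\eta_\des$ with $0<\delta<1$, then by Theorem~\ref{thm:minimisers}(iii) the optimal angles are
\[
\theta=\theta_\des\pm\arccos\frac1{1+\delta}\pmod\pi .
\]
The error behaves like $\sqrt{2\delta}$. Overestimating the scaling by one per cent moves the optimal angle by about $8^\circ$.

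\subsection{Unknown scaling}
The three test cases of \cite{BKT} have $\eta_\des=1$, $0.9$ and $0.95$. The curve of global minimisers through $u_\des$ then reaches angular errors $\arccos(\eta_\des/1.1)$ of about $24.6^\circ$, $35.1^\circ$ and $30.3^\circ$, respectively.

In the second case $\theta_\des=0.3\pi$, and $\mathcal V$ contains the control $(0.3\pi+\arccos0.9,\,1)$. Corollary~\ref{cor:bias} gives $|\bar\theta-\pi/2|\le0.2\pi-\arccos0.9$. Hence every minimiser of the penalised cost misses the true direction by at least $\arccos0.9>25^\circ$, for all weights $\lambda_1,\lambda_2>0$.

The simulations in \cite{BKT} recover the angle much more accurately. They perform a few descent steps for a system of $1200$ particles, whose states are not exact periodic stripes, and so they do not conflict with these results. Their success cannot be explained by the location of the minimisers of $\C$.

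\section{Conclusion}\label{sec:conclusion}

We proved an exact identity for the Wasserstein distance between two non-parallel periodic stripe patterns, and obtained a closed formula for lines. For homogeneous controls and exact stripes with averaged phase, the cost of the uniform density is a sharp lower bound, and the Wasserstein cost does not identify angle and scaling together. For lines the minimisers fill curves, and for absolutely continuous profiles they lie on the boundary $\eta=\eta_{\max}$. A consistency theorem for the method of \cite{BKT} would have to use more than this cost on exact stripes, for example the phase, the defects of the pattern or the exact spacing. Curved ridges and spatially inhomogeneous controls remain open.

\end{document}
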